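\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Alt}{\mathcal{A}}
\newcommand{\Cls}{\mathcal{C}}
\newcommand{\Op}{\mathcal{L}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\ctr}[1]{\mathsf{c}_{#1}}
\newcommand{\gap}{\textsc{ExpGap}}

\begin{document}

\title{A Sharp Limit for Non-polynomial Worst-Case Analysis of One-Parameter Divide-and-Conquer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how closely an automated analysis can approach the best exponent $r$ in a worst-case bound $\bigO(n^r)$.
We consider loop-free recursive programs with one parameter $n$ that branch on congruences or non-deterministically, and recurse on arguments $\lfloor (an+c)/b\rfloor$ with $b\ge2$ and $1\le a\le b^{\theta}$, for a fixed $0\le\theta<1$.
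First, we show that linear programming over measure functions $h(n)\cdot n^r$, with $h$ periodic, yields bounds whose exponents converge to at most $1/(1-\theta)$ times the true exponent.
Second, we show that no sound analysis, terminating or not, guarantees a smaller factor.
For every $\theta>0$, the associated gap problem is $\Sigma^0_1$-complete for gaps of at least $1/(1-\theta)$, and $\Sigma^0_2$-complete for smaller gaps.
Third, for $\theta>0$ an analysis that always terminates guarantees no factor at all.
Already for deterministic programs whose calls have ratios $1/2$, $1/3$ and $6/7$, running time $\bigO(\log n)$ cannot be distinguished from an exponent of at least $1000$.
In contrast, for $\theta=0$ the exponent is computable to any precision, however many different divisors occur.
\end{abstract}

\section{Introduction}

The running time of a divide-and-conquer algorithm is often a non-integral power of the input size, and finding this power automatically is a basic task of cost analysis.
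Three lines of work bear on it.
\begin{enumerate}
\item \emph{Synthesis of Bounds.}
Chatterjee, Fu and Goharshady~\cite{CFG} synthesize measure functions with terms $n^r$ by linear programming, and propose to search over $r$.
They obtain the exponent $2.9$ for Strassen's algorithm.
A later analysis by Breck et al.~\cite{BCKR} reaches $\log_2 7$.
\item \emph{Master Theorems.}
If the recursive calls are the same for all large $n$, the exponent solves an explicit equation~\cite{AB,DS}.
If they depend on congruences but share one integer divisor, it is given by a joint spectral radius, which can be approximated to any precision~\cite{BW,KS}.
\item \emph{Undecidability.}
Maps that are affine on residue classes can simulate counter machines, so their termination is undecidable~\cite{Conway,KurtzSimon}.
\end{enumerate}

These results leave two questions open.
\begin{enumerate}
\item \emph{Precision of Linear Programming.}
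How far from the true exponent can the search over $r$ end, on programs that use the floored guards and floored arguments of~\cite{CFG} and shrink their argument by a constant factor in every call?
\item \emph{Room for Improvement.}
Can any other method guarantee more on these programs?
\end{enumerate}
We answer both for loop-free programs with one parameter, after letting the coefficient of $n^r$ depend on a residue of $n$.
The answers depend on the numerators of the calls.
Let $\Cls_\theta$ be the class of such programs in which every argument $\lfloor(an+c)/b\rfloor$ satisfies $a\le b^\theta$, and let $\omega(P)$ be the infimum of all $r>0$ such that $P$ runs in time $\bigO(n^r)$.

\smallskip\noindent\emph{Our Contributions.}
\begin{enumerate}
\item For $P\in\Cls_\theta$ and every $r>\omega(P)/(1-\theta)$, a linear program with periodic coefficients certifies the bound $\bigO(n^r)$ (Theorem~\ref{thm:lp}).
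On $\Cls_0$ the exponent is computable to any precision (Theorem~\ref{thm:zero}).
\item For $\theta>0$, no terminating algorithm approximates the exponent on $\Cls_\theta$ within any factor.
Three ratios, such as $1/2$, $1/3$ and $6/7$, suffice for undecidability (Theorem~\ref{thm:halt}).
\item For $\theta>0$, no sound analysis guarantees a factor below $1/(1-\theta)$ on $\Cls_\theta$, even if it may run forever and keep improving its bound (Theorem~\ref{thm:sigma} and Corollary~\ref{cor:analyzers}).
\end{enumerate}
Thus linear programming attains the best factor that any sound method can guarantee on $\Cls_\theta$.
Theorem~\ref{thm:main} states the resulting classification.

\smallskip\noindent\emph{Applicability.}
The positive results concern loop-free programs with one parameter, and bounds that hold for all inputs $n\ge0$.
We make no claim of efficiency; for $\theta>0$ the required period has no computable bound.
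The negative results use deterministic programs with a single function, and so apply to every analysis that accepts such programs.

\smallskip\noindent\emph{Key Novelty.}
A worst-case bound covers every input, including those that encode a corrupted configuration of a simulated machine.
Our main construction forces the simulation to restart with ever larger time budgets, from any input, at constant amortized cost.
It uses the low-order bits of the parameter as a clock.
Reading this clock scrambles it, and a parity argument shows that it still passes through every value.

\section{Divide-and-Conquer Programs}\label{sec:programs}

We write $\Nset_0$ for the non-negative integers, and $\nu_p(x)$ for the exponent of the prime $p$ in a non-zero rational $x$.

\begin{definition}[Programs]\label{def:prog}
A \emph{program} $P$ consists of a modulus $M\ge1$, a threshold $n_0\ge1$, and for each $n\in\Zset$ a non-empty finite set $\Alt(n)$ of \emph{alternatives} that depends only on $n\bmod M$.
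An alternative is a finite, possibly empty list of \emph{calls}.
A call is a map $\varphi(n)=(an+c)/b$ with integers $a,b,c$ such that $1\le a<b$ and $b\mid M$.
Its \emph{ratio} is $\lambda_\varphi=a/b$.
On its residue class, $\varphi$ must take integer values and satisfy $0\le\varphi(n)<n$ for $n\ge n_0$.

The program is \emph{deterministic} if each $\Alt(n)$ has one element.
For $0\le\theta<1$, it belongs to $\Cls_\theta$ if $a\le b^\theta$ for all its calls.
\end{definition}

Every program belongs to some $\Cls_\theta$.
A floored argument $\lfloor(an+c)/b\rfloor$ takes the above form on each residue class, once $M$ is a multiple of $b$.

\smallskip\noindent\textbf{Running Time.}
On input $n\ge n_0$, a scheduler picks an alternative and all its calls are executed.
The worst-case number of invocations is $T(n)=1$ for $0\le n<n_0$, and
\[
T(n)=1+\max_{\Lambda\in\Alt(n)}\ \sum_{\varphi\in\Lambda}T(\varphi(n))\qquad\text{for } n\ge n_0 .
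\]
The \emph{exponent} of $P$ is $\omega(P)=\inf\{r>0 : T(n)=\bigO(n^r)\}$.
Since $n\bmod M=n-M\lfloor n/M\rfloor$, a program is a single loop-free function in the language of~\cite{CFG}.
Its worst-case termination time in that language is $\Theta(T(n))$.

\begin{example}\label{ex:running}
The following programs have threshold $1$.
\begin{itemize}
\item $P_1$ makes four calls on $n/2$ if $n\equiv2\pmod 4$, and one call on $\lfloor n/2\rfloor$ otherwise.
\item $P_2$ makes three calls on $2n/3$ if $3\mid n$, and no call otherwise.
\end{itemize}
We have $P_1\in\Cls_0$ and $P_2\in\Cls_{\log_32}$.
For $P_2$, $T(n)=\Theta(3^{\nu_3(n)})$, so $\omega(P_2)=1$.\qed
\end{example}

\noindent\textbf{Call Trees.}
A \emph{call tree at} $n\in\Zset$ is a possibly infinite tree whose root has label $n$.
Every node with label $x$ picks some $\Lambda\in\Alt(x)$, and has one child with label $\varphi(x)$ for each entry $\varphi$ of $\Lambda$.
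The threshold is ignored here.
A path from the root is \emph{real} if all its labels, except possibly the last, are at least $n_0$.
For $n\ge0$, $T(n)$ is the largest number of real paths in a call tree at $n$, counting the empty path.
For a path $\pi$, let $\lambda(\pi)$ be the product of the ratios along $\pi$, and $B(\pi)$ the product of the denominators.

\begin{lemma}[Paths]\label{lem:paths}
For every program there is an integer $D\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] A path $\pi$ that starts at label $n$ ends at a label within distance $D$ of $\lambda(\pi)n$.
\item[(b)] A real path $\pi$ from $n\ge2$ has $1/\lambda(\pi)=\bigO(n)$ and length $\bigO(\log n)$.
\item[(c)] Let $\Pi$ be a set of paths from the root of a call tree at $n$, all with $B(\pi)=B$, and let $z\in\Zset$.
Then some call tree at $n+MBz$ contains a copy of $\Pi$, in which the label at the end of each prefix $\sigma$ is increased by $\lambda(\sigma)MBz$.
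\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:paths}.
By (b), $\omega(P)$ is finite.

\smallskip\noindent\textbf{The \gap\ Problem.}
Fix $0\le\theta<1$ and rationals $0<\alpha<\beta$.
The problem $\gap(\theta,\alpha,\beta)$ is the following.
\begin{itemize}
\item \emph{Input:} a program $P\in\Cls_\theta$ with $\omega(P)<\alpha$ or $\omega(P)>\beta$.
\item \emph{Output:} yes in the first case, and no in the second.
\end{itemize}
A \emph{separator} is a set that contains all yes-instances and no no-instance.
The problem is \emph{complete} for a class of sets if it has a separator in the class, and every set in the class has a many-one reduction to it that respects the promise.

\begin{theorem}[Classification]\label{thm:main}
The problem $\gap(\theta,\alpha,\beta)$ is
\begin{enumerate}
\item decidable, if $\theta=0$;
\item $\Sigma^0_1$-complete, if $\theta>0$ and $\beta/\alpha\ge1/(1-\theta)$;
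\item $\Sigma^0_2$-complete, if $\theta>0$ and $\beta/\alpha<1/(1-\theta)$.
\end{enumerate}
Both hardness results hold for deterministic programs.
\end{theorem}
We prove the upper bounds in Section~\ref{sec:measure} and the lower bounds in Section~\ref{sec:lower}.

\section{Periodic Measure Functions}\label{sec:measure}

In our setting, a \emph{measure function} is a function $g\colon\Nset_0\to[1,\infty)$ such that
\[
g(n)\ge1+\sum_{\varphi\in\Lambda}g(\varphi(n))\qquad\text{for all } n\ge n_0 \text{ and } \Lambda\in\Alt(n).
\]
This is the notion of~\cite{CFG} at the entry label, with invocations counted instead of statements.
By induction, $T\le g$.

\begin{definition}[The Linear Programs]
Let $r>0$ and $m\ge1$.
The unknowns of $\LP(r,m)$ are the $m$ values of a positive function $h$ on $\Zset$ with period $m$.
Its constraints are
\begin{equation}\label{eq:lp}
\sum_{\varphi\in\Lambda}\lambda_\varphi^{\,r}\,h(\varphi(n))<h(n)\qquad\text{for all } n\in\Zset \text{ and } \Lambda\in\Alt(n).
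\end{equation}
Let $\widehat\omega(P)$ be the infimum of all $r>0$ such that $\LP(r,m)$ is feasible for some $m$.
\end{definition}
Constraint~(\ref{eq:lp}) depends only on $n\bmod Mm$, so the system is finite.
It stays feasible when $r$ increases.
As the inequalities are strict, a feasible system also stays feasible when the numbers $\lambda_\varphi^r$ are replaced by sufficiently close rational upper bounds.
Hence rational linear programming, run over all $r$, $m$ and precisions, enumerates the rationals $r$ for which some $\LP(r,m)$ is feasible.

\begin{theorem}[Soundness and Precision]\label{thm:lp}
Every $P\in\Cls_\theta$ satisfies
\[
\omega(P)\ \le\ \widehat\omega(P)\ \le\ \frac{\omega(P)}{1-\theta}.
\]
Moreover, a solution $h$ of $\LP(r,m)$ gives a measure function that equals a constant multiple of $h(n)(n+1)^r$ for all large $n$.
\end{theorem}
\begin{proof}
\emph{Soundness.}
Let $h$ solve $\LP(r,m)$, and put $G(n)=h(n)(n+1)^r$.
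We have $(\varphi(n)+1)^r=(\lambda_\varphi^r+o(1))(n+1)^r$, and (\ref{eq:lp}) consists of finitely many strict inequalities.
So there is $n_1\ge n_0$ such that $G(n)\ge1+\sum_{\varphi\in\Lambda}G(\varphi(n))$ for all $n\ge n_1$ and $\Lambda\in\Alt(n)$.
Choose $C\ge1$ with $T\le CG$ on $[0,n_1)$.
Let $g=T$ on $[0,n_1)$ and $g=CG$ elsewhere.
Then $g\le CG$ everywhere, which gives the measure condition for $n\ge n_1$.
For $n_0\le n<n_1$ it holds by the definition of $T$.
Thus $T(n)=\bigO(n^r)$.

\emph{Precision.}
Let $r>\omega(P)/(1-\theta)$, and choose $s$ with $\omega(P)<s<(1-\theta)r$.
For non-negative functions $h$ on $\Zset$, define
\[
(\Op h)(n)=\max_{\Lambda\in\Alt(n)}\sum_{\varphi\in\Lambda}\lambda_\varphi^{\,r}\,h(\varphi(n)).
\]
By induction, $(\Op^k\mathbf 1)(n)$ is the maximum, over call trees at $n$, of the sum of $\lambda(\pi)^r$ over the paths $\pi$ of length $k$ from the root.

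Fix such a tree, and group these paths by $B(\pi)$.
If $P$ has $d$ distinct denominators, there are at most $(k+1)^d$ groups.
Consider a group $\Pi$ with value $B$, so that $B\ge2^k$.
By Lemma~\ref{lem:paths}(c), there is a copy of $\Pi$ in a call tree at some $n'$ with
\[
(n_0+D)B\le n'<(n_0+D+M)B .
\]
Every prefix $\sigma$ of a path in $\Pi$ has $\lambda(\sigma)\ge1/B$.
By Lemma~\ref{lem:paths}(a), the copied paths are therefore real.
Hence $|\Pi|\le T(n')\le C'B^s$, where $C'$ depends only on $P$ and $s$.
Since $P\in\Cls_\theta$, each $\pi\in\Pi$ has $\lambda(\pi)\le B^{\theta-1}$.
The group thus contributes at most $C'B^{s-(1-\theta)r}$, and
\[
\sup_{n\in\Zset}\,(\Op^k\mathbf 1)(n)\le C'(k+1)^d\,2^{-k((1-\theta)r-s)} .
\]
Fix $k\ge1$ for which the right-hand side is below $1$, and put $h=\sum_{j=0}^{k-1}\Op^j\mathbf 1$.
The operator $\Op$ turns period $m$ into period $Mm$, so $h$ has period $M^k$.
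Also $h\ge1$.
As $\Op$ is subadditive, $\Op h\le h-\mathbf 1+\Op^k\mathbf 1<h$.
So $h$ solves $\LP(r,M^k)$.\qed
\end{proof}

\begin{example}
We return to Example~\ref{ex:running}.
For $P_1$, a constant $h$ requires $r>2$.
The function with $h(n)=2$ for even $n$ and $h(n)=1$ for odd $n$ works for every $r>1$.
The inputs with binary expansion $1010\cdots10$ show that $\omega(P_1)=1$.

For $P_2$, the constraint at $n=0$ reads $3(2/3)^rh(0)<h(0)$, whatever the period.
Hence $\widehat\omega(P_2)\ge\log3/\log(3/2)=1/(1-\log_32)$, and the upper bound of Theorem~\ref{thm:lp} is attained.\qed
\end{example}

For $\theta=0$ the linear programs converge to the true exponent.
In this case it can also be approached from below, by repeating a finite piece of a call tree.
This gives the next result, which is proved in Appendix~\ref{app:zero}.

\begin{theorem}[Integer Divisors]\label{thm:zero}
There is an algorithm that, given $P\in\Cls_0$ and a rational $\varepsilon>0$, computes $\omega(P)$ with error at most $\varepsilon$.
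\end{theorem}

\section{The Lower Bounds}\label{sec:lower}

\noindent\textbf{Overview.}
Section~\ref{sec:machines} introduces machines that translate into deterministic programs.
Section~\ref{sec:halt} treats terminating analyses.
Section~\ref{sec:sigma} shows that the loss seen for $P_2$, where one call supplies the prime factors that a later call may consume, leads to a barrier for all sound analyses.
Section~\ref{sec:together} combines the results.

\subsection{Register Machines}\label{sec:machines}

A \emph{register machine} has states $0,\dots,\ell-1$, a modulus $Q$ and one integer register $x$.
Depending on its state and on $x\bmod Q$, it either stops or selects a \emph{step}.
A step consists of an update $x\mapsto(ax+c)/b$ with integers $1\le a<b$ and $c\ge0$, an integer \emph{weight} $w\ge1$, and a next state.
Let $x_0$ be the least positive integer such that all updates strictly decrease every $x\ge x_0$.

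A \emph{run} may start in any state.
It ends when the machine stops, when $x<x_0$, or when the selected update would give a non-integer.
Its weight is the product of the weights of its steps.
Steps have weight $1$ unless we say otherwise.

\begin{lemma}[Translation]\label{lem:translate}
From a register machine one can compute a deterministic program that uses only the pairs $(a,b)$ of the machine and has the following property.
If the run from state $q$ and register $x\ge0$ has weight $W$, then
\[
W\le T(\ell x+q)\le W\cdot\bigO(\log(x+2)).
\]
\end{lemma}
\begin{proof}
Let $M$ be $\ell Q$ times the product of all denominators, and let $n_0=\ell x_0$.
The residue of $n=\ell x+q$ modulo $M$ determines $q$, the selected step, and whether its division is exact.
If the machine stops or the division is inexact, use the empty list.
Otherwise let $q'$ be the next state, and use $w$ copies of the call
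\[
\varphi(n)=\frac{an-aq+\ell c+bq'}{b}=\ell\cdot\frac{ax+c}{b}+q' .
\]
For $n\ge n_0$ we have $0\le\varphi(n)<n$.
If the steps of the run have weights $w_1,\dots,w_t$, then $T(n)=\sum_{i=0}^tw_1\cdots w_i$.
Lemma~\ref{lem:paths}(b) bounds $t$.\qed
\end{proof}

We also use counter machines.
In one step, such a machine inspects which counters are zero, and then stops, increments a counter, or decrements a non-zero counter.
In pseudo-code, tests are merged with the next operation; this is possible because each of our loops contains an operation.
Two-counter machines effectively simulate Turing machines, and their halting problem from zero counters is $\Sigma^0_1$-complete~\cite{Minsky}.
As in~\cite{Minsky,Conway}, we store counters as exponents of primes.

\subsection{Terminating Analyses}\label{sec:halt}

\begin{theorem}\label{thm:halt}
Fix an integer $F\ge7$ coprime to $6$, and an integer $\gamma\ge1$.
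From a two-counter machine $H$ one can compute a deterministic program $P$, all of whose calls have $(a,b)\in\{(1,2),(1,3),(6,F)\}$, such that:
\begin{enumerate}
\item if $H$ halts from zero counters, then $T(n)=\bigO(\log n)$;
\item otherwise, $\omega(P)\ge\gamma$.
\end{enumerate}
\end{theorem}
The proof has five steps.
Steps~1 and~2 give the construction, Step~3 analyses its clock, and Steps~4 and~5 treat the two cases.

\smallskip\noindent\textbf{Step 1: A Bounded Simulation.}
We first need a routine that simulates $H$ for a limited time and then restores its input.

\begin{lemma}\label{lem:probe}
There is an absolute constant $\kappa$ with the following property.
From $H$ one can compute a two-counter machine $U$ that, started with counters $(k,0)$, finishes within $\kappa(k+1)^9$ steps.
It either \emph{aborts}, or \emph{returns} with counters $(k,0)$.
It aborts for some $k$ if and only if $H$ halts.
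\end{lemma}
\begin{proof}
Consider the following routine on four counters.
\begin{enumerate}
\item Return at once unless $\ctr2=\ctr3=\ctr4=0$.
\item While $\ctr1>0$, decrement $\ctr1$, increment $\ctr2$, and perform the next step of $H$ on $\ctr3,\ctr4$, beginning in the initial state of $H$. Abort if $H$ stops.
\item Empty $\ctr3$ and $\ctr4$, move $\ctr2$ back into $\ctr1$, and return.
\end{enumerate}
The machine $U$ returns at once if $k=0$.
Otherwise it executes this routine on the exponents of $2,3,5,7$ in its first counter, by Minsky's method.
Each operation or test is a multiplication, division or divisibility test by one of these primes.
It is done by moving the first counter into the second and back, in time linear in its value.

Let $j=\nu_2(k)$.
The routine performs $\bigO(j+1)$ operations and tests.
The encoded number never exceeds $k\cdot105^j\le k^8$, and it equals $k$ on return.
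This gives the time bound, with a constant independent of $H$.
An abort implies that $H$ halts.
Conversely, if $H$ halts, then $U$ aborts on $k=2^j$ for large $j$.\qed
\end{proof}

\noindent\textbf{Step 2: The Register Machine.}
We take $Q=6$, and store the counters of $U$ as $\nu_2(x)$ and $\nu_3(x)$.
Table~\ref{tbl:ops} implements each operation by at most five steps.
In one \emph{round}, the machine executes $U$.
If $U$ aborts, the machine stops.
If $U$ returns, it performs a \emph{tick} and starts a new round.
The last step of a tick has a weight $w$ that is fixed in Step~5, and we call it the \emph{weighted step}.
Let $P$ be the program given by Lemma~\ref{lem:translate}.

\begin{table}
\caption{Operations of the register machine. A fraction denotes multiplication by it.}
\label{tbl:ops}
\centering
\begin{tabular}{|l|l|l|}
\hline
Operation & Effect & Steps\\
\hline
decrement $\nu_2$ & $x\mapsto x/2$ & $1/2$\\
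decrement $\nu_3$ & $x\mapsto x/3$ & $1/3$\\
increment $\nu_2$ & $x\mapsto 2x/F^2$ & $6/F,\ 6/F,\ 1/2,\ 1/3,\ 1/3$\\
increment $\nu_3$ & $x\mapsto 3x/F^2$ & $6/F,\ 6/F,\ 1/2,\ 1/2,\ 1/3$\\
tick & $x\mapsto 9x/F^2+1$ & $6/F,\ 6/F,\ 1/2$, then $x\mapsto(x+2)/2$\\
\hline
\end{tabular}
\end{table}

To set aside divisibility by $F$, we also consider \emph{ideal runs}.
In an ideal run the register holds a positive element of $\Zset[1/F]$, there is no threshold, and an update is allowed whenever its result lies in $\Zset[1/F]$.
Residues modulo powers of $2$ and $3$ are defined in this ring.
Every run is a prefix of an ideal run.

After a complete tick we have $x\equiv1\pmod3$, so the second counter is zero.
Suppose a round starts with $\nu_2(x)=k$ and $\nu_3(x)=0$.
Its operations depend only on $k$.
If $U$ returns after $i_k$ increments, it has multiplied $x$ by $F^{-2i_k}$, because both counters are restored.
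The whole round then maps $x$ to $u_k^2x+1$, where $u_k=3F^{-i_k-1}$.
Put $u_k=1$ if $U$ aborts on $k$, and define on $\Zset[1/F]$
\[
\Phi(0)=1,\qquad \Phi(x)=u_{\nu_2(x)}^2\,x+1\quad\text{for }x\ne0 .
\]

\noindent\textbf{Step 3: The Clock.}
We have no control over the numbers $i_k$.
The next lemma needs only that each multiplier is the square of an odd element.

\begin{lemma}[Clock]\label{lem:clock}
For every $j\ge0$, the map $\Phi$ permutes the residues modulo $2^j$ in a single cycle.
\end{lemma}
\begin{proof}
Let $\tau(0)=0$ and $\tau(x)=u_{\nu_2(x)}x$ for $x\ne0$.
If $x\equiv y\pmod{2^j}$, then either both are divisible by $2^j$, or $\nu_2(x)=\nu_2(y)<j$.
So $\tau$ is well defined modulo $2^j$.
It fixes the zero residue and permutes the residues of each valuation $k<j$.
Since $\tau$ preserves $\nu_2$, we have $\Phi(x)=\tau(\tau(x))+1$.
For $j\ge1$, adding $1$ is a cycle of even length, and hence an odd permutation.
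The permutation $\tau\circ\tau$ is even.
Thus $\Phi$ is an odd permutation modulo $2^j$ for every $j\ge1$.

We now use induction on $j$, the case $j=0$ being trivial.
If $\Phi$ is a single cycle modulo $2^j$, then the length of each of its cycles modulo $2^{j+1}$ is a multiple of $2^j$.
So there is one cycle, or there are two cycles of equal length.
In the latter case the permutation would be even.\qed
\end{proof}

\noindent\textbf{Step 4: The Halting Case.}
Suppose $U$ aborts on $k$, and consider a run from any state and any register.
After its second weighted step, if there is one, the run has just executed a complete tick.
The following rounds therefore start with registers $x,\Phi(x),\Phi^2(x),\dots$, all with $\nu_3=0$.
By Lemma~\ref{lem:clock}, one of the first $2^{k+1}$ of these values is congruent to $2^k$ modulo $2^{k+1}$.
The run ends in that round at the latest, before the tick.
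Hence every run has at most $2^{k+1}+1$ weighted steps, and Lemma~\ref{lem:translate} gives $T(n)=\bigO(\log n)$.

\smallskip\noindent\textbf{Step 5: The Non-halting Case.}
Suppose $U$ never aborts.
Consider the ideal run that starts a round with $x=1=\Phi(0)$, and let $j\ge1$.
By Lemma~\ref{lem:clock}, its first $2^j-1$ rounds start once in each non-zero residue class modulo $2^j$.
For $k<j$, exactly $2^{j-k-1}$ of these classes have valuation $k$.
The number $t$ of steps in these rounds thus satisfies
\begin{equation}\label{eq:amortized}
t\le\sum_{k=0}^{j-1}2^{j-k-1}\cdot5\bigl(\kappa(k+1)^9+1\bigr)\le\kappa'(2^j-1)
\end{equation}
for an absolute integer constant $\kappa'$.
We set $w=(6F)^{\kappa'\gamma}$.

It remains to realize these $t$ steps on a small integer.
Their composition has the form $x\mapsto(Ax+E)/B$, where $A$ is a power of $6$, $E$ is an integer, and $B$ divides $(6F)^t$.
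By the Chinese Remainder Theorem, there is an integer $x'$ with
\begin{gather*}
x'\equiv1\pmod{6^{t+1}},\qquad Ax'+E\equiv0\pmod{F^t},\\
x_0(6F)^t\le x'<(x_0+6)(6F)^t .
\end{gather*}
Apply the same $t$ updates to $x'$.
\begin{itemize}
\item After $i\le t$ updates, the value differs from that of the ideal run by an element of $6^{t+1-i}\Zset[1/F]$.
So it lies in $\Zset[1/F]$ and has the same residue modulo $6$, and the machine selects the same steps.
\item The last value has a denominator coprime to $F$.
The inverse updates $y\mapsto(by-c)/a$ preserve this property, because $a\in\{1,6\}$.
An element of $\Zset[1/F]$ with this property is an integer, so all values are integers.
\item Each ratio is at least $1/F$, and each $c$ is non-negative.
So all values are at least $x'/F^t\ge x_0$.
\end{itemize}
The run from $x'$ therefore performs all $t$ steps.
By~(\ref{eq:amortized}), its weight is at least
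\[
w^{2^j-1}\ge(6F)^{\gamma t}\ge\bigl(x'/(x_0+6)\bigr)^\gamma .
\]
As $x'\to\infty$ with $j$, Lemma~\ref{lem:translate} gives $\omega(P)\ge\gamma$.
This proves Theorem~\ref{thm:halt}.\qed

\begin{remark}\label{rem:period}
For any $\theta>0$, the programs of Theorem~\ref{thm:halt} lie in $\Cls_\theta$ once $F^\theta\ge6$.
Fix a rational $r>0$ and take $\gamma>r$.
By Theorem~\ref{thm:lp}, some $\LP(r,m)$ is feasible exactly when $H$ halts.
For each $m$, feasibility is decidable, as the coefficients are algebraic.
So the least feasible period has no computable bound in terms of the program.\qed
\end{remark}

\subsection{Arbitrary Sound Analyses}\label{sec:sigma}

\begin{theorem}\label{thm:sigma}
Fix $0<\theta<1$ and $0<\alpha<\beta<\alpha/(1-\theta)$.
From an index of a recursively enumerable set $S$ one can compute a deterministic program $P\in\Cls_\theta$ such that $\omega(P)<\alpha$ if $S$ is finite, and $\omega(P)>\beta$ if $S$ is infinite.
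\end{theorem}

The machine works in phases.
Each phase consumes copies of one large prime, and produces copies of a smaller prime for the next phase.
A corrupted start can evade the check that guards one phase, but not the checks of the later phases.

\smallskip\noindent\textbf{Step 1: Parameters.}
Choose $\alpha'$ with $(1-\theta)\beta<\alpha'<\alpha$, and $m$ with $\alpha'(1+\theta+\dots+\theta^{m-1})>\beta$.
Let $F$ be a prime with $F^\theta\ge7$.
Take a prime $p_{m+1}>F$.
For $i=m,\dots,1$, Bertrand's postulate gives a prime $p_i$ with
\[
p_{i+1}^{1/\theta}\le p_i\le2p_{i+1}^{1/\theta}.
\]
Put $w_i=\lfloor p_i^{\alpha'}\rfloor$.
As $p_{m+1}\to\infty$, we have $\log w_i/\log p_1\to\alpha'\theta^{i-1}$.
We fix $p_{m+1}$ so large that
\begin{equation}\label{eq:choice}
\frac{\log(w_1\cdots w_m)}{\log(2p_1F^{6m})}>\beta .
\end{equation}
These parameters do not depend on $S$.

\smallskip\noindent\textbf{Step 2: The Register Machine.}
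Let $H$ be a two-counter machine that, from zero counters, runs forever and enumerates $S$, visiting a marked state once for each new element.
Call $t$ \emph{good} if $H$ is in the marked state after exactly $t$ steps.
There are infinitely many good $t$ if and only if $S$ is infinite.

We take $Q=210$, and store counters $\ctr1,\dots,\ctr4$ as the exponents of $2,3,5,7$ in $x$.
The counter at the prime $p$ is incremented by $x\mapsto px/F$ and decremented by $x\mapsto x/p$.
The machine executes phases $1,\dots,m$ in order, and then stops.
Phase $i$ has two parts.
\begin{itemize}
\item \emph{Check.}
Stop unless $\ctr2=\ctr3=\ctr4=0$.
While $\ctr1>0$, decrement $\ctr1$, increment $\ctr2$, and perform the next step of $H$ on $\ctr3,\ctr4$, beginning in the initial state of $H$.
Then stop unless $H$ is in its marked state.
Finally, empty $\ctr3$ and $\ctr4$.
\item \emph{Conversion.}
While $\ctr2>0$, decrement $\ctr2$, increment $\ctr1$, and perform the \emph{conversion step} $x\mapsto p_{i+1}x/p_i$ with weight $w_i$.
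\end{itemize}
All steps satisfy $a\le b^\theta$, so Lemma~\ref{lem:translate} yields a program $P\in\Cls_\theta$.
Suppose a phase is entered at its beginning with $\ctr1=t$.
It reaches the conversion only if $t$ is good, and it performs at most $t$ conversion steps and at most $6t$ counter operations.
If it is completed, it performs exactly $t$ conversion steps and restores the counters.

\smallskip\noindent\textbf{Step 3: The Finite Case.}
Suppose all good $t$ are at most $t_0$.
Consider a run that starts anywhere in phase $i$, with register $x\ge1$.
Each conversion step of this phase lowers $\nu_{p_i}$, and no step of the phase raises it.
So the phase contributes weight at most $w_i^{\nu_{p_i}(x)}\le x^{\alpha'}$.
Every later phase is entered at its beginning, and so performs at most $t_0$ conversion steps.
The run thus has weight at most $(w_1\cdots w_m)^{t_0}x^{\alpha'}$.
By Lemma~\ref{lem:translate}, $\omega(P)\le\alpha'<\alpha$.

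\smallskip\noindent\textbf{Step 4: The Infinite Case.}
For a good $t$, start phase $1$ with
\[
x=(2p_1F^{6m})^t\cdot F^{x_0}.
\]
The counters are $(t,0,0,0)$, so every check succeeds.
Phase $i$ replaces the factor $p_i^t$ by $p_{i+1}^t$.
At most $6mt$ factors $F$ are consumed, so all divisions are exact and the register stays at least $F^{x_0}\ge x_0$.
The run has weight $(w_1\cdots w_m)^t$.
If there are infinitely many good $t$, then Lemma~\ref{lem:translate} and~(\ref{eq:choice}) give $\omega(P)>\beta$.
This proves Theorem~\ref{thm:sigma}.\qed

\subsection{The Classification}\label{sec:together}

\begin{proof}[of Theorem~\ref{thm:main}]
Item~1 follows from Theorem~\ref{thm:zero}.

For Item~2, the set $\{P:\widehat\omega(P)<\beta\}$ is recursively enumerable.
By Theorem~\ref{thm:lp}, yes-instances have $\widehat\omega(P)<\alpha/(1-\theta)\le\beta$, and no-instances have $\widehat\omega(P)>\beta$.
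So this set is a separator.
Hardness follows from Theorem~\ref{thm:halt} with $F^\theta\ge6$ and $\gamma>\beta$.

For Item~3, $\omega(P)<\alpha$ holds exactly when there are an integer $C$ and a rational $0<r<\alpha$ with $T(n)\le C(n+1)^r$ for all $n$.
This is a $\Sigma^0_2$ condition.
Hardness follows from Theorem~\ref{thm:sigma}, since finiteness of recursively enumerable sets is $\Sigma^0_2$-complete~\cite{Soare}.\qed
\end{proof}

A \emph{sound analysis} is an algorithm that, given $P$, outputs a finite or infinite sequence of rationals $r$ with $T(n)=\bigO(n^r)$.
Examples are a search through ever larger templates, and a proof search in a sound, recursively axiomatized theory.
The analysis \emph{guarantees the factor} $\rho\ge1$ on $\Cls_\theta$ if there is a constant $\delta\ge0$ such that, for every $P\in\Cls_\theta$, the infimum of its outputs is at most $\rho\,\omega(P)+\delta$.

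\begin{corollary}\label{cor:analyzers}
Let $0<\theta<1$.
\begin{enumerate}
\item The search through all $\LP(r,m)$ guarantees the factor $1/(1-\theta)$ on $\Cls_\theta$, with $\delta=0$.
\item No sound analysis guarantees a smaller factor on $\Cls_\theta$.
\item No sound analysis that always terminates guarantees any factor on $\Cls_\theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item~1 is Theorem~\ref{thm:lp}.
For Item~2, suppose $\rho<1/(1-\theta)$ is guaranteed.
Choose a large rational $\alpha$, and a rational $\beta$ with $\rho\alpha+\delta<\beta<\alpha/(1-\theta)$.
The programs on which the analysis outputs a number below $\beta$ form a recursively enumerable separator.
This contradicts $\Sigma^0_2$-hardness.
For Item~3, apply Theorem~\ref{thm:halt} with $F^\theta\ge6$ and $\gamma>\delta$.
Then $H$ halts exactly when some output is below $\gamma$, which would be decidable.\qed
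\end{proof}

\section{Related Work}

Non-polynomial bounds for recursive programs have been inferred from cost relations~\cite{AAGP}, from measure functions~\cite{CFG}, and from templates combined with recurrences~\cite{BCKR}.
These methods handle richer languages than ours, and our lower bounds limit what any refinement of them can guarantee.
Exact exponents are known for recurrences without case distinctions~\cite{AB,DS}.
Eppstein~\cite{Eppstein} proved that optimized weight functions are tight up to a polynomial factor for backtracking recurrences, whose calls subtract constant vectors.
Theorem~\ref{thm:lp} is a guarantee of the same kind for calls that divide.
Its sum of iterates is a standard construction of Lyapunov functions, and periodic coefficients are analogous to the path-complete Lyapunov functions of~\cite{AJPR}.
The factor $1/(1-\theta)$ comes from comparing the size of an input with the modulus that controls its paths.

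Termination of generalized Collatz maps is undecidable~\cite{Conway}, and in its universal form $\Pi^0_2$-complete~\cite{KurtzSimon}; see~\cite{BenAmram,Carelli} for its connections to integer loops.
Our programs always terminate, with logarithmic recursion depth.
H\'ajek~\cite{Hajek} placed running-time properties of unrestricted Turing machines in the arithmetical hierarchy.
In Theorem~\ref{thm:main} the level depends on the size of the gap.

The following works are closest to ours.

\smallskip\noindent\textbf{Comparison with~\cite{CFG}.}
The language, the measure functions and the plan of solving one linear program for each $r$ are taken from that paper.
It proves that unrestricted measure functions are complete and that its synthesis algorithm is sound, but it does not bound the error in the synthesized exponent.
Its coefficients do not depend on residues.
We add this dependence and determine the error on a fragment of the language.

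\smallskip\noindent\textbf{Comparison with~\cite{KS}.}
Deterministic recurrences with one integer divisor define regular sequences~\cite{AS,HKL}.
Krenn and Shallit show, using~\cite{BT}, that exact growth bounds for rational regular sequences are undecidable.
No gap in the exponent is possible there, since the joint spectral radius can be approximated from both sides~\cite{BW}.
Theorem~\ref{thm:zero} extends this approximability to programs with several divisors and non-determinism.
Theorem~\ref{thm:halt} shows that a single further ratio $6/7$ produces an arbitrarily large undecidable gap.

\smallskip\noindent\textbf{Comparison with~\cite{Hooper,Koiran,DB}.}
The idea of restarting a simulation at all scales, so that corrupted configurations do no harm, is due to Hooper~\cite{Hooper}.
Entropy is uncomputable for piecewise affine maps of several real variables~\cite{Koiran} and for Turing machines with several tapes~\cite{DB}, while it is computable for one tape~\cite{Jeandel}.
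The undecidable models have separate storage locations.
Our programs have one integer, and every step changes its residues at all primes simultaneously.
Lemma~\ref{lem:clock} deals with this interference.
The parity criterion in its proof is classical in $2$-adic dynamics (see~\cite{AK}).

\section{Conclusion}

For loop-free, one-parameter divide-and-conquer programs with $a\le b^\theta$, linear programming over periodic measure functions approaches the exponent within the factor $1/(1-\theta)$, and no sound analysis guarantees less.
A terminating analysis can achieve any precision if $\theta=0$, and no factor if $\theta>0$.
The ratios in Theorem~\ref{thm:sigma} depend on the gap, so the optimal factor for a fixed finite set of ratios remains open.
We also do not know whether the exponent is computable when every call has ratio $2/3$.

\appendix

\section{Proof for Lemma~\ref{lem:paths}}\label{app:paths}

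The lemma is trivial for a program without calls.
Otherwise, let $\lambda_{\min}$ and $\lambda_{\max}<1$ be the extreme ratios, and let $e$ be the largest value of $|c/b|$.
Take an integer $D\ge\max\{1,\,e/(1-\lambda_{\max})\}$.

(a) The distance is $0$ for the empty path.
One call turns a distance of at most $D$ into a distance of at most $\lambda_{\max}D+e\le D$.

(b) If $\lambda(\pi)n\le1$, let $\sigma$ be the shortest prefix of $\pi$ with $\lambda(\sigma)n\le1$.
Then $\lambda(\sigma)\ge\lambda_{\min}/n$, and by (a) the last label of $\sigma$ is at most $D+1$.
Labels on a real path are non-negative and strictly decreasing, so at most $D+1$ calls follow $\sigma$.
Hence $\lambda(\pi)\ge\lambda_{\min}^{D+2}/n$, and this bound is obvious if $\lambda(\pi)n>1$.
A path of length $k$ has $\lambda(\pi)\le\lambda_{\max}^k$, which gives $k=\bigO(\log n)$.

(c) For a prefix $\sigma$ of a path in $\Pi$, the number $B(\sigma)$ divides $B$.
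So $\lambda(\sigma)MBz$ is a multiple of $M$.
The shifted labels therefore have the same alternatives as the original ones, and they are related by the same affine calls.
Make the original choices at these nodes, and arbitrary choices elsewhere.\qed

\section{Proof for Theorem~\ref{thm:zero}}\label{app:zero}

Let $P\in\Cls_0$, so that $\lambda(\pi)=1/B(\pi)$ for every path $\pi$.
Call a pair $(N,B)$ with $N\ge1$ and $B\ge2$ a \emph{pump} if the following holds for some integers $x\equiv y\pmod M$: some call tree at $x$ has $N$ distinct paths $\pi$ from the root that end at label $y$ and have $B(\pi)=B$.
Let $s$ be the supremum of $\log N/\log B$ over all pumps, with $s=0$ if there is none.
We show that $\omega(P)=s$.

\smallskip\noindent\emph{Lower Bound.}
Fix a pump $(N,B)$ with labels $x$ and $y$.
Choose $y_0\equiv y\pmod M$, and put $y_{j+1}=x+B(y_j-y)$.
All $y_j$ are congruent to $y$ modulo $M$.
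If $y_0$ is large enough, the sequence is increasing, $y_j=\Theta(B^j)$, and $y_0\ge B(n_0+D)$.

Apply Lemma~\ref{lem:paths}(c) with $z=(y_j-y)/M$.
It gives a call tree at $y_{j+1}$ with $N$ paths that end at label $y_j$.
These paths are real by Lemma~\ref{lem:paths}(a).
None is a prefix of another, because they have the same denominator product.
Hence $T(y_{j+1})\ge N\cdot T(y_j)$, and $\omega(P)\ge\log N/\log B$.
Thus $s\le\omega(P)$.

\smallskip\noindent\emph{Upper Bound.}
Fix a call tree at $n\ge2$ and a real path $\pi$ in it.
Follow $\pi$ up to the last node whose label has the same residue modulo $M$ as the current node.
If the path continues, take one edge and repeat.
This gives a decomposition
\[
\pi=\sigma_1e_1\sigma_2\cdots e_{t-1}\sigma_t\qquad\text{with } t\le M,
\]
where each $e_i$ is an edge and each $\sigma_i$ is a possibly empty path with congruent end labels.
The \emph{signature} of $\pi$ records $t$ and, for both ends of each $\sigma_i$, the label and the denominator product from the root.

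Let $d$ be the number of distinct denominators.
By Lemma~\ref{lem:paths}(b), each recorded product has $\bigO(\log^dn)$ possible values.
By Lemma~\ref{lem:paths}(a), it leaves at most $2D+1$ possible labels.
So there are $(\log 2n)^{\bigO(1)}$ signatures.

A signature determines each $B_i=B(\sigma_i)$.
Given the node at which $\sigma_i$ starts, there are at most $B_i^s$ choices for $\sigma_i$.
Indeed, $\sigma_i$ is empty if $B_i=1$, and otherwise the choices, if any, form a pump.
Each $e_i$ has $\bigO(1)$ choices.
Since $B_1\cdots B_t\le B(\pi)=\bigO(n)$, at most $\bigO(n^s)$ real paths share a signature.
Therefore $T(n)\le n^s(\log 2n)^{\bigO(1)}$, and $\omega(P)\le s$.

\smallskip\noindent\emph{The Algorithm.}
Every pump has a finite, checkable witness.
Starting from $0$ and enumerating pumps gives computable lower bounds with supremum $\omega(P)$.
By Theorem~\ref{thm:lp}, the linear programs give rational upper bounds with infimum $\omega(P)$.
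Run both enumerations until an upper and a lower bound are verified to differ by less than $\varepsilon$.\qed

\end{document}
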